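# Simulation of diffusions by sign flips and short proofs for log-concave sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chewi, Rakhlin and Zhang proved that $\widetilde O(\kappa^{2/3}d^{1/3}\,\mathrm{polylog}(1/\varepsilon))$ gradient queries suffice to sample a well-conditioned log-concave distribution to accuracy $\varepsilon$ in Rényi divergence. We give a shorter proof, with the same hypotheses and the same logarithmic factors. We replace their rejection sampling on path space by Duhamel's formula at a random time. The correction to a Gaussian step then becomes linear in the noise, and it can be carried out by flipping the sign of the noise. The same one-step estimate gives their $d^{1/5}$ bound under a third derivative assumption, in a slightly sharper form and without a warm start stage.

## 1 Introduction

A basic question in the theory of sampling is how many evaluations of $\nabla V$ are needed to draw from a density proportional to $e^{-V}$ on $\mathbb R^d$. The benchmark case is $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$, with condition number $\kappa=\beta/\alpha$. A sampler has *high accuracy* if its cost is polylogarithmic in the inverse error.

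Chen, Chewi, Rakhlin and Zhang [CCRZ26] lowered the high-accuracy complexity from $\kappa d^{1/2}$ to $\kappa^{2/3}d^{1/3}$. The purpose of this paper is to prove their theorem more simply. We begin by recalling how their argument works.

### 1.1 Background

**Acceleration in continuous time.** The underdamped Langevin diffusion

$$dX_t=P_t\,dt,\qquad dP_t=-(\gamma P_t+\nabla V(X_t))\,dt+\sqrt{2\gamma}\,dB_t \tag{ULD}$$

with friction $\gamma\asymp\sqrt\alpha$ relaxes on the time scale $1/\gamma$ [CLW23, Lu26, LL26]. These results say nothing about queries. The algorithmic problem is to simulate the diffusion for that long with negligible Rényi error.

**Rejection sampling on path space.** In [CCRZ26], a Gaussian path is proposed and then corrected by the first-order rejection sampler (FORS) of [CCDR26]. This requires an estimator of the stochastic integral in Girsanov's formula. The estimator is built on a fine inner grid, and its bias and its tails are bounded separately (Lemmas C.1 and C.2 there). The steps are then chained by an induction over conditioned laws with decreasing Rényi orders (Theorem B.11). The $d^{1/5}$ bound further requires an iterated Itô expansion and a separate algorithm that produces a warm start (Propositions D.3 and D.6).

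### 1.2 Contributions

We correct only the endpoint of a step. Duhamel's formula writes the law at time $t$ as a mixture of two cases. Either one takes a plain Gaussian step, or one runs the diffusion to a random earlier time and finishes with a Gaussian step whose noise $\xi$ is weighted by $1+\langle v,\xi\rangle$. Computing $v$ takes one query. Since $\langle v,\xi\rangle$ is odd in $\xi$, the weight can be realized by a biased choice between $\xi$ and $-\xi$.

Read recursively, the formula is an algorithm. It has no rejections, no likelihood estimator and no discretization bias, and it errs only when $|\langle v,\xi\rangle|>1$.

> **Result 1.** If $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$, then Rényi error $\varepsilon$ of order $q$ is attained with $\widetilde O_q(\kappa^{2/3}d^{1/3}\,\mathrm{polylog}(1/\varepsilon))$ gradient queries in expectation.

The precise statement is Theorem 3.2. It has the hypotheses, parameter conditions and guarantees of the main theorem [CCRZ26, Theorem 3.2], in both the Poincaré and log-Sobolev cases. The sampler is different, and we claim nothing about FORS itself. Beyond textbook stochastic calculus, the proof imports only the continuous-time results of [CLW23, LL26], on which [CCRZ26] also relies. It consists of Sections 2 and 3, Lemma A.1 and Appendix B.

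The rest of the paper recovers their second result.

> **Result 2.** If moreover $\nabla^2V$ is $\beta_{\mathsf H}$-Lipschitz in Frobenius norm and $\kappa_{\mathsf H}=\beta_{\mathsf H}^{2/3}/\alpha$, then $\widetilde O_q\big((\kappa^{1/2}+\kappa_{\mathsf H}^{3/5}d^{1/5}+\kappa^{1/3}\kappa_{\mathsf H}^{1/2}d^{1/6})\log^2(1/\varepsilon)\big)$ gradient and Hessian-vector queries suffice in expectation.

The third term is no larger than the term $\kappa^{1/3}(\kappa_{\mathsf H}+\kappa_{\mathsf H}^{3/11})d^{2/11}$ of [CCRZ26]. The warm start stage disappears because, by hypercontractivity, an error bound at stationarity already gives convergence from a cold start.

### 1.3 Related work

**Log-concave sampling.** From [CCRZ26] we keep the plan of simulating (ULD) around a frozen or linearized force, the cutoff set of Section 2.3, and the geometric mean step in Appendix C.1. Later work obtains $\kappa^{1/2}d^{1/4}$ from a warm start [CCLZ26a, YGC26], $\kappa d^{1/5}$ under a log-Sobolev inequality [CCLZ26b], and $d^{o(1)}$ for $\kappa=2$ at constant accuracy [Ope26]. None of these bounds contains Theorem 3.2.

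**Parametrix methods.** Randomizing Duhamel's formula is a standard way to estimate expectations without bias, using signed weights [BK15, AK17, HTT17, FLRS17]. Recent papers combine such expansions with rejection sampling [BJL26, WZ26, Set26]. The closest to our construction is [WZ26, Section 5.3], which treats Brownian motion with a bounded drift and uses the same inverse square root law for short time gaps. Here the weights are realized one at a time, with no series and no rejection, and the noise may be degenerate.

**Sign flips and hypercontractivity.** Sampling an odd tilt by a sign flip is classical for skew-symmetric laws [Azz85]. It gives first-order schemes for SDEs in [ILNVZ24]. Using hypercontractivity to recover the integrability lost in Hölder's inequality is an old device from constructive field theory [SH72].

### 1.4 AI usage

This paper, including its proofs, was written by an AI model.

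## 2 Preliminaries

Throughout, $V\in C^2$ and $0\preceq\nabla^2V\preceq\beta I$. Let $\mu_V\propto e^{-V}$. On phase space, with points $z=(x,p)$, the invariant law of (ULD) is $\pi=\mu_V\otimes\mathsf N(0,I)$.

**Isoperimetric conditions.** The Poincaré inequality (PI) and the log-Sobolev inequality (LSI) with constant $1/\alpha$ state, respectively, that for all test functions $h$,

$$\mathrm{Var}_{\mu_V}h\le\alpha^{-1}\,\mathbb E_{\mu_V}|\nabla h|^2,\qquad \mathrm{Ent}_{\mu_V}h^2\le2\alpha^{-1}\,\mathbb E_{\mu_V}|\nabla h|^2 .$$

Both hold if $\nabla^2V\succeq\alpha I$. Either one forces $\kappa=\beta/\alpha\ge1$, by the Cramér–Rao inequality. We always take $\gamma\asymp\sqrt\alpha$.

**Oracles.** A first-order query returns $\nabla V(x)$. A generalized query also returns $\nabla^2V(x)v$ for a chosen $v$. Our algorithms draw at most two samples from the initial law $\nu$.

**Notation.** Let $q'=q/(q-1)$. For a finite measure $\mu$, put $\|\mu\|_q=\|d\mu/d\pi\|_{L^q(\pi)}$. The Rényi divergence of a probability measure is $\mathsf R_q(\mu\|\pi)=q'\log\|\mu\|_q$, which is nondecreasing in $q$. We write $a\gg b$ if $a\ge Cb$ for a sufficiently large constant $C$.

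### 2.1 Underdamped Langevin dynamics

Let $Z_t=(X_t,P_t)$ solve (ULD), and let $\mathsf P_t$ be its transition kernel.

**Theorem 2.1 (Continuous-time convergence).**

(a) [CLW23; see also FLL26] Under PI, $\chi^2(\nu\mathsf P_t\|\pi)\le Ce^{-c\gamma t}\chi^2(\nu\|\pi)$ for universal $c,C>0$.

(b) [LL26, Theorem 5.2 and Corollary 5.3] Under LSI, there is $t_\star\asymp1/\gamma$ such that $\|\mu\mathsf P_{t_\star}\|_{2a-1}\le\|\mu\|_a$ for all $a>1$.

Part (b) is stated in [LL26] for smooth $V$. It extends to our setting by mollification, which preserves the Hessian bounds and approximates $V$ and $\nabla V$ uniformly. Applying (b) $j=\lfloor t/t_\star\rfloor$ times, starting from $a=1+2^{-j}(q-1)$, gives

$$\mathsf R_q(\nu\mathsf P_t\|\pi)\le q'\log\|\nu\|_a\le q\,2^{-\lfloor t/t_\star\rfloor}\,\mathsf R_q(\nu\|\pi). \tag{1}$$

### 2.2 The flip sampler

Fix $T>0$ and consider a linear SDE on $\mathbb R^D$ perturbed by a Lipschitz map $u:\mathbb R^D\to\mathbb R^d$:

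$$dS_t=(\mathsf AS_t+\mathsf b)\,dt+\mathsf G\,\big(u(S_t)\,dt+dB_t\big),\qquad S_0=s_0. \tag{2}$$

When $u=0$, its semigroup is Gaussian: $\mathsf Q_r(s,\cdot)=\mathsf N(\Phi_r(s),\Sigma_r)$. Here $\Phi_r$ is affine with linear part $e^{r\mathsf A}$, and

$$\theta^\top\Sigma_r\theta=\int_0^r|k_\theta(t)|^2dt,\qquad k_\theta(t)=\mathsf G^\top e^{t\mathsf A^\top}\theta.$$

We assume that $\Sigma_r\succ0$ and that, for some $m\ge1$,

$$|k_\theta(r)|^2\le\frac{m^2}{r}\int_0^r|k_\theta(t)|^2dt\qquad(\theta\in\mathbb R^D,\ 0<r\le T). \tag{3}$$

Every vector-valued polynomial of degree less than an integer $m$ satisfies this inequality. To see this, expand it in the orthonormal Legendre basis of $L^2[0,r]$, whose squared values at $r$ are $(2j+1)/r$, and apply Cauchy–Schwarz.

Condition (3) says that $\|\Sigma_r^{-1/2}e^{r\mathsf A}\mathsf G\|_{\rm op}\le m/\sqrt r$. Hence

$$v_r(s):=8\sqrt{rT}\;\Sigma_r^{-1/2}e^{r\mathsf A}\mathsf G\,u(s)\qquad\text{satisfies}\qquad|v_r(s)|\le8m\sqrt T\,|u(s)|. \tag{4}$$

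> **Algorithm 1: $\mathsf{Flip}(t)$, for $0<t\le T$.**
>
> 1. Draw, independently, $\xi\sim\mathsf N(0,I_D)$, $U\sim\mathsf{Unif}[-1,1]$, and $\tau$ with $\mathbb P(\tau>r)=F(r):=\exp(-\frac14\sqrt{r/T})$.
> 2. If $\tau\ge t$, return $\Phi_t(s_0)+\Sigma_t^{1/2}\xi$.
> 3. Set $s\leftarrow\mathsf{Flip}(t-\tau)$. If $U>\langle v_\tau(s),\xi\rangle$, replace $\xi$ by $-\xi$.
> 4. Return $\Phi_\tau(s)+\Sigma_\tau^{1/2}\xi$.

Let $\mu_t$ be the law of $S_t$, and let $\widehat\mu_t$ be the law of $\mathsf{Flip}(t)$.

**Theorem 2.2 (Flip guarantee).** The number $N$ of evaluations of $u$ made by $\mathsf{Flip}(T)$ satisfies $\mathbb E\,2^N\le2$. If $k\ge1$, $L\ge8k$, and

$$\Psi:=\mathbb E\exp\Big(32m^2L^2T\sup_{t\le T}|u(S_t)|^2\Big)<\infty,$$

then $\widehat\mu_T$ has a density $\rho$ with respect to $\mu_T$, and $\int\rho^k\,d\mu_T\le1+e^{-L/4}\Psi$.

**Proof.** A call evaluates $u$ only if it recurses, which has probability at most $1-F(T)\le1/4$. Thus $\mathbb P(N\ge j)\le4^{-j}$ and $\mathbb E\,2^N\le2$.

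*Step 1: two recursions.* Define a signed kernel by

$$\widetilde{\mathsf Q}_rf(s)=\mathbb E\big[(1+\langle v_r(s),\xi\rangle)\,f(\Phi_r(s)+\Sigma_r^{1/2}\xi)\big].$$

Define $\widehat{\mathsf Q}_r$ in the same way, with the inner product replaced by its clipping $a(\xi)$ to $[-1,1]$. Since $a$ is odd, the noise after line 3 has density $\frac{1+a(\xi)}2+\frac{1-a(-\xi)}2=1+a(\xi)$ relative to $\mathsf N(0,I_D)$. So $\widehat{\mathsf Q}_r$ is the Markov kernel used by the algorithm. With $\omega_t=\mathsf Q_t(s_0,\cdot)$, this gives

$$\widehat\mu_t=F(t)\,\omega_t+\mathbb E\big[\mathbf 1_{\tau<t}\;\widehat\mu_{t-\tau}\widehat{\mathsf Q}_\tau\big]. \tag{5}$$

The true laws obey the same recursion without clipping:

$$\mu_t=F(t)\,\omega_t+\mathbb E\big[\mathbf 1_{\tau<t}\;\mu_{t-\tau}\widetilde{\mathsf Q}_\tau\big]. \tag{6}$$

To prove this, take $f\in C_c^\infty$ and put $h(r)=\mathbb E\,\mathsf Q_rf(S_{t-r})$. Itô's formula and the backward equation for $\mathsf Q_r$ give

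$$h'(r)=-\mathbb E\,\langle\mathsf Gu,\nabla\mathsf Q_rf\rangle(S_{t-r}).$$

Gaussian integration by parts gives $\widetilde{\mathsf Q}_rf=\mathsf Q_rf+8\sqrt{rT}\,\langle\mathsf Gu,\nabla\mathsf Q_rf\rangle$. Since $F(r)=-8\sqrt{rT}\,F'(r)$, it follows that

$$(Fh)'(r)=F'(r)\;\mu_{t-r}\widetilde{\mathsf Q}_rf.$$

Integrating over $[0,t]$, with $h(0)=\mu_tf$ and $h(t)=\omega_tf$, yields (6).

*Step 2: the error in $L^1$.* By (4), the total variation norm of $(\widetilde{\mathsf Q}_r-\widehat{\mathsf Q}_r)(s,\cdot)$ is

$$\mathbb E\,(|\langle v_r(s),\xi\rangle|-1)_+\le\mathbb E\,e^{L(|\langle v_r(s),\xi\rangle|-1)}\le2e^{-L}\exp\big(32m^2L^2T|u(s)|^2\big).$$

Let $\epsilon\le2$ be the supremum over $t\le T$ of the total variation norm of $\mu_t-\widehat\mu_t$. Subtract (5) from (6) and write $\mu\widetilde{\mathsf Q}-\widehat\mu\widehat{\mathsf Q}=(\mu-\widehat\mu)\widehat{\mathsf Q}+\mu(\widetilde{\mathsf Q}-\widehat{\mathsf Q})$. This gives $\epsilon\le\frac14(\epsilon+2e^{-L}\Psi)$, so $\epsilon\le e^{-L}\Psi$.

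*Step 3: a crude moment bound.* We have $\widehat{\mathsf Q}_r\le2\mathsf Q_r$. Conditioning on all the times $\tau$ and using the semigroup property, we get $\widehat\mu_T\le\mathbb E[2^N]\,\omega_T\le2\omega_T$. Let

$$\mathcal M=\exp\Big(-\int_0^T\langle u(S_t),dB_t\rangle-\frac12\int_0^T|u(S_t)|^2dt\Big).$$

Novikov's condition holds because $\Psi<\infty$. By Girsanov's theorem, $S_T$ has law $\omega_T$ under $\mathcal M\,d\mathbb P$. Hence $\rho$ exists and $\rho(S_T)\le2\,\mathbb E[\mathcal M\mid S_T]$.

Put $j=2k-1$. Cauchy–Schwarz against the stochastic exponential of $-2j\int\langle u,dB\rangle$ gives $\mathbb E\mathcal M^j\le(\mathbb E\,e^{2j^2\int_0^T|u|^2})^{1/2}\le\Psi$. Therefore $\int\rho^{2k-1}d\mu_T\le4^k\Psi$.

*Step 4: interpolation.* By convexity, $\rho^k-1\le k\rho^{k-1}(\rho-1)_+\le k\,(\rho-1)_+^{1/2}\rho^{k-1/2}$. Cauchy–Schwarz and Steps 2 and 3 give

$$\int\rho^k\,d\mu_T-1\le k2^ke^{-L/2}\Psi\le e^{-L/4}\Psi.\qquad\blacksquare$$

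### 2.3 Chaining the steps

Sections 3 and 4 write (ULD), started at $z$, in the form (2), with $Z_T$ an explicit function of $S_T$. Applying that function to $\mathsf{Flip}(T)$ defines a kernel $\widehat{\mathsf P}(z,\cdot)$. We write $\Psi(z)$ for the corresponding quantity in Theorem 2.2.

Given $q\ge3/2$, $\delta\in(0,\frac12]$ and $K\in\mathbb N$, choose

$$\Delta\ge d+\mathsf R_q(\nu\|\pi),\qquad L\ge64\,(q+\log(K/\delta)),\qquad\bar R=28(\Delta+L). \tag{7}$$

Put $R(z)=|p|^2+|\nabla V(x)|^2/\beta$ and $\mathcal E=\{R\le\bar R\}$. Testing membership in $\mathcal E$ takes one query.

> **Algorithm 2.** Draw $z\sim\nu$. Repeat the following $K$ times, and then output $z$.
>
> - If $z\notin\mathcal E$, abort and output a fresh sample from $\nu$.
> - Otherwise, replace $z$ by a sample from $\widehat{\mathsf P}(z,\cdot)$.

The total number $N_{\rm tot}$ of evaluations of $u$ satisfies $\mathbb E\,2^{N_{\rm tot}}\le2^K$. So for every $\zeta\in(0,1]$,

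$$\mathbb P\big(N_{\rm tot}>K+\log_2(1/\zeta)\big)\le\zeta. \tag{8}$$

**Error analysis.** Let $\overline{\mathsf P}(z,\cdot)$ equal $\widehat{\mathsf P}(z,\cdot)$ for $z\in\mathcal E$ and $\mathsf P_T(z,\cdot)$ otherwise. This kernel appears only in the analysis. Let $\rho(z,\cdot)$ be its density relative to $\mathsf P_T(z,\cdot)$. By Theorem 2.2 and data processing,

$$\int\rho(z,\cdot)^k\,d\mathsf P_T(z,\cdot)\le1+e^{-L/4}\,\Psi(z)\mathbf 1_{\mathcal E}(z)\qquad(1\le k\le8q). \tag{9}$$

The first $j$ steps of the $\overline{\mathsf P}$-chain have density $\Lambda_j=\prod_{0\le i<j}\rho(Z_{iT},Z_{(i+1)T})$ relative to the exact chain.

**Lemma 2.3 (Cost of aborting).** Suppose that $\|\nu\overline{\mathsf P}^j\|_{3/2}\le e^\Delta$ for all $j<K$, and that $\|\nu\overline{\mathsf P}^K\|_q\le e^{\delta/6}$. Then the output law $\widehat\nu$ of Algorithm 2 satisfies $\mathsf R_q(\widehat\nu\|\pi)\le\delta$.

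**Proof.** Lemma A.1(a) gives $\pi(\mathcal E^c)\le2^de^{-\bar R/4}\le e^{-6(\Delta+L)}$. The algorithm follows the $\overline{\mathsf P}$-chain until it aborts. By Hölder's inequality, it aborts with probability

$$\epsilon\le\sum_{j<K}\nu\overline{\mathsf P}^j(\mathcal E^c)\le Ke^\Delta\,\pi(\mathcal E^c)^{1/3}\le Ke^{-\Delta-2L}.$$

As measures, $\widehat\nu\le\nu\overline{\mathsf P}^K+\epsilon\nu$. Since $\|\nu\|_q\le e^\Delta$, we get $\|\widehat\nu\|_q\le e^{\delta/6}+Ke^{-2L}\le e^{\delta/3}$. Finally, $q'\le3$. $\blacksquare$

## 3 ULD under a Hessian bound

### 3.1 Proposal

Fix $z=(x,p)$ and $g=\nabla V(x)$. Then (ULD) is the instance of (2) with $S=(X,P)$ and

$$dX_t=P_t\,dt,\qquad dP_t=-(\gamma P_t+g)\,dt+\sqrt{2\gamma}\,(u\,dt+dB_t),\qquad u=\frac{g-\nabla V(X_t)}{\sqrt{2\gamma}}.$$

Put $a_t=(1-e^{-\gamma t})/\gamma$. For $\theta=(\theta_1,\theta_2)\ne0$, the function $k_\theta(t)=\sqrt{2\gamma}\,(a_t\theta_1+(1-\gamma a_t)\theta_2)$ is a nonzero polynomial of degree at most one in $a_t$. In particular, $\Sigma_r\succ0$. If $\gamma T\le1$, then $\dot a_t\le1$ and $a_r\ge r/2$, so

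$$|k_\theta(r)|^2\le\frac4{a_r}\int_0^r|k_\theta(t)|^2\,da_t\le\frac8r\int_0^r|k_\theta(t)|^2\,dt.$$

Thus (3) holds with $m=3$.

### 3.2 Analysis

**Proposition 3.1 (Uniform drift bound).** If $1/(\gamma T)\gg\kappa^{2/3}\Delta^{1/3}L^{2/3}$, then $\Psi\le e^{L/8}$ on $\mathcal E$.

This estimate leads to the main theorem.

**Theorem 3.2 (High-accuracy sampling).** Let $V$ be convex and $\beta$-smooth, let $\gamma\asymp\sqrt\alpha$, and let $\delta\in(0,\frac12]$. Run Algorithm 2 with the proposal above and $L=64(q+\log(K/\delta))$.

(i) Assume PI with constant $1/\alpha$. Let $q=3/2$ and $\Delta\ge d+\mathsf R_2(\nu\|\pi)$. Then $\mathsf R_{3/2}(\widehat\nu\|\pi)\le\delta$ provided that

$$K\gg\frac{\mathsf R_2(\nu\|\pi)+\log(1/\delta)}{\gamma T},\qquad\frac1{\gamma T}\gg\kappa^{2/3}\Delta^{1/3}\log^{2/3}(K/\delta).$$

(ii) Assume LSI with constant $1/\alpha$. Let $q\ge2$ and $\Delta\ge d+\mathsf R_{2q}(\nu\|\pi)$. Then $\mathsf R_q(\widehat\nu\|\pi)\le\delta$ provided that

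$$K\gg\frac{\log(q\Delta/\delta)}{\gamma T},\qquad\frac1{\gamma T}\gg\kappa^{2/3}\Delta^{1/3}\big(q+\log(Kq/\delta)\big)^{2/3}.$$

In either case, for every $\zeta\in(0,1]$, at most $2K+\log_2(1/\zeta)$ first-order queries are made with probability at least $1-\zeta$. All constants are universal.

Both statements are proved in Appendix B.

For Result 1, let $x_\star$ be the minimizer of $V$, taken as known, and use $\nu=\mathsf N(x_\star,\beta^{-1}I)\otimes\mathsf N(0,I)$. Then $d\nu/d\pi\le\kappa^{d/2}$, so (ii) applies with $\Delta=d+\frac d2\log\kappa$.

## 4 ULD under a third derivative bound

### 4.1 Proposal

We now linearize the force at $z=(x,p)$, with $g=\nabla V(x)$ and $H=\nabla^2V(x)$. Since $H$ is available only through products, we solve the linear equation by a truncated Neumann series. This plays the role of the Picard iteration in [CCRZ26].

Let $\mathcal If(t)=\int_0^tf$ and $\mathcal K=\gamma\mathcal I+H\mathcal I^2$. Fix $\ell\in\mathbb N$, and set

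$$S=(W,\mathcal IW,\dots,\mathcal I^{2\ell-1}W),\qquad dW_t=-g\,dt+\sqrt{2\gamma}\,(u\,dt+dB_t),\qquad W_0=p.$$

This has the form (2), with $k_\theta(t)=\sqrt{2\gamma}\sum_{j<2\ell}\theta_jt^j/j!$. So $\Sigma_r\succ0$, and (3) holds with $m=2\ell$. Define

$$P=\sum_{j<\ell}(-\mathcal K)^jW,\qquad X=x+\mathcal IP,\qquad y=(\gamma+H\mathcal I)(-\mathcal K)^{\ell-1}W.$$

At each time $t$ these are affine functions of $S_t$. Horner's rule evaluates them with $O(\ell)$ products by $H$. Finally, choose

$$u=-\frac{w+y}{\sqrt{2\gamma}},\qquad w=\nabla V(X)-g-H(X-x).$$

The series telescopes to $(1+\mathcal K)P=W+\mathcal Iy$, which means

$$dP+(\gamma P+H(X-x))\,dt=dW+y\,dt.$$

Substituting $u$ shows that $(X,P)$ solves (ULD) from $z$ exactly.

### 4.2 Analysis

**Assumption 1.** $V\in C^3$ and $\|\nabla^3V(x)[v]\|_{\rm F}\le\beta_{\mathsf H}|v|$ for all $x,v$.

Here and in Appendix C, $q\ge2$ is fixed and constants may depend on it. Put $\kappa_{\mathsf H}=\beta_{\mathsf H}^{2/3}/\alpha$ and

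$$M=\kappa^{1/2}+\kappa_{\mathsf H}^{3/5}d^{1/5}+\kappa^{1/3}\kappa_{\mathsf H}^{1/2}\Delta^{1/6}.$$

With these longer steps, we bound $\Psi$ only on average under $\pi$.

**Proposition 4.1 (Stationary drift bound).** Under Assumption 1, let $n\in\mathbb N$ satisfy $\gamma T\asymp1/n$. If $\ell\gg\log(\kappa\Delta L)$ and $n\gg\ell LM$, then $\|\Psi\mathbf 1_{\mathcal E}\|_{L^n(\pi)}\le6$.

**Theorem 4.2 (Sampling from a cold start).** Let $V$ be convex and $\beta$-smooth, and suppose that LSI with constant $1/\alpha$ and Assumption 1 hold. Let $\Delta\ge d+\mathsf R_q(\nu\|\pi)$ and $\delta\in(0,\frac12]$. There are a step size $T$ and parameters

$$L\asymp\log(M\Delta/\delta),\qquad\ell\asymp\log(\kappa\Delta L),\qquad K\asymp\ell LM\log(\Delta/\delta)$$

for which Algorithm 2, with the proposal above, achieves $\mathsf R_q(\widehat\nu\|\pi)\le\delta$. With probability at least $1-\zeta$ it makes $O(\ell(K+\log(1/\zeta)))$ generalized queries. The expected number is $\widetilde O(M\log^2(1/\delta))$.

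The proofs are in Appendix C. Taking $\Delta=O(d\log2\kappa)$ gives Result 2. It also gives [CCRZ26, Theorem 4.2], without the loss of $1/2$ in the Rényi order incurred there.

## Appendix A. Technical tools

The estimates in the first lemma are standard. For (ULD) started at $z$, set

$$\sigma=\gamma T+\beta T^2,\qquad\eta=\Big(T^{-1}\sup_{t\le T}|B_t|^2-8d\Big)_+,$$

$$P_*=\sup_{t\le T}|P_t|,\qquad\Omega=\sup_{s,t\le T}|P_t-P_s|.$$

**Lemma A.1 (Bounds along the diffusion).**

(a) $\mathbb E_\pi\,e^{R/4}\le2^d$.

(b) $\mathbb E\,e^{\eta/4}\le2$.

(c) If $\sigma\le1/2$, then $P_*^2\lesssim R(z)+d+\gamma T\eta$ and $\Omega^2\lesssim\sigma\,(R(z)+d+\eta)$.

**Proof.** (a) Smoothness gives $-V(x)+\langle v,\nabla V(x)\rangle\le-V(x-v)+\beta|v|^2/2$. Exponentiating and integrating shows that $Y=(p,\nabla V(x)/\sqrt\beta)$ satisfies $\mathbb E_\pi e^{\langle v,Y\rangle}\le e^{|v|^2/2}$ for all $v\in\mathbb R^{2d}$. Now average over $v\sim\mathsf N(0,\frac12I_{2d})$.

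(b) Doob's $L^2$ inequality for the submartingale $e^{|B_t|^2/(8T)}$ gives $\mathbb E\sup_{t\le T}e^{|B_t|^2/(4T)}\le4\cdot2^{d/2}\le e^{2d}$. Hence $\mathbb E\,e^{\eta/4}\le1+e^{-2d}e^{2d}$.

(c) Since $|\nabla V(X_t)|\le|\nabla V(x)|+\beta TP_*$, integrating (ULD) gives

$$\sup_{t\le T}|P_t-p|\le\sigma P_*+\sqrt{\sigma R(z)}+\sqrt{2\gamma T(8d+\eta)}.$$

Absorbing $\sigma P_*$ proves the first bound. Substituting it back proves the second. $\blacksquare$

The next lemma is needed only for Section 4. Its second estimate is a moment form of [ZAC26, Lemma 3.2].

**Lemma A.2 (Gaussian contractions of a tensor).** Let $\mathcal T$ be a symmetric 3-tensor with $\|\mathcal T[v]\|_{\rm F}\le|v|$ for all $v$, and let $\xi\sim\mathsf N(0,I_d)$. For $j\ge2$,

$$\big\|\,\|\mathcal T[\xi]\|_{\rm op}\big\|_{L^j}\lesssim\sqrt{j+\log d},\qquad\big\|\,|\mathcal T[\xi,\xi]|\,\big\|_{L^j}\lesssim\sqrt d+j.$$

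**Proof.** The matrices $\mathcal T_i=\mathcal T[e_i]$ satisfy $\sum_i\mathcal T_i^2\preceq I$, because $\sum_i|\mathcal T_iv|^2=\|\mathcal T[v]\|_{\rm F}^2$. For symmetric matrices with this property, [Tro12, Theorem 1.2] gives $\mathbb P(\|\sum_i\xi_i\mathcal T_i\|_{\rm op}\ge t)\le2de^{-t^2/2}$. This proves the first estimate.

Let $h(\xi)=|\mathcal T[\xi,\xi]|$. Since $|\mathrm{tr}\,\mathcal T[v]|\le\sqrt d\,|v|$, we have

$$\mathbb Eh^2=\sum_i(\mathrm{tr}\,\mathcal T_i)^2+2\sum_i\|\mathcal T_i\|_{\rm F}^2\le3d.$$

Also $|\nabla h|\le2\|\mathcal T[\xi]\|_{\rm op}$ almost everywhere. Every locally Lipschitz function of a standard Gaussian satisfies $\|h-\mathbb Eh\|_{L^j}\lesssim\sqrt j\,\|\nabla h\|_{L^j}$ [Pis86, Theorem 2.2]. Hence $\|h\|_{L^j}\lesssim\sqrt d+\sqrt{j(j+\log d)}\lesssim\sqrt d+j$. $\blacksquare$

## Appendix B. Proofs from Section 3

### B.1 Proof of Proposition 3.1

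The hypothesis implies $\sigma\le1/2$. We have $|u|\le\beta TP_*/\sqrt{2\gamma}$. By Lemma A.1(c), for $z\in\mathcal E$ the exponent in $\Psi(z)$ is at most $\lambda(\bar R+\eta)$, where

$$\lambda\asymp L^2\beta^2T^3/\gamma\asymp L^2\kappa^2(\gamma T)^3.$$

The hypothesis makes $\lambda\le1/(1000\Delta)$. Since $\bar R\le56\Delta L$, Lemma A.1(b) gives $\Psi(z)\le2e^{L/16}\le e^{L/8}$. $\blacksquare$

### B.2 Proof of Theorem 3.2

In both cases $\Delta\ge d+\mathsf R_{2q-1}(\nu\|\pi)$, and Proposition 3.1 applies. Start the diffusion from $\nu$. By (9) and successive conditioning,

$$\mathbb E\,\Lambda_j^{2q}\le(1+e^{-L/8})^K\le e^{\delta/24}\qquad(j\le K).$$

Let $f_j=d(\nu\mathsf P_{jT})/d\pi$ and $h_j(z)=\mathbb E[\Lambda_j\mid Z_{jT}=z]$. The density of $\nu\overline{\mathsf P}^j$ relative to $\pi$ is $h_jf_j$. By Cauchy–Schwarz and Jensen,

$$\|\nu\overline{\mathsf P}^j\|_q^{2q}\le\int h_j^{2q}f_j\,d\pi\int f_j^{2q-1}d\pi\le e^{\delta/24}\exp\big((2q-2)\,\mathsf R_{2q-1}(\nu\mathsf P_{jT}\|\pi)\big).$$

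Consequently,

$$\log\|\nu\overline{\mathsf P}^j\|_q\le\delta/24+\mathsf R_{2q-1}(\nu\mathsf P_{jT}\|\pi).$$

By data processing, the right side is at most $\Delta$ for every $j\le K$.

For $j=K$, the lower bound on $K$ makes the last term at most $\delta/8$. In case (i), where $2q-1=2$, this follows from Theorem 2.1(a) and $\mathsf R_2\le\chi^2\le e^{\mathsf R_2}$. In case (ii) it follows from (1).

Lemma 2.3 now gives $\mathsf R_q(\widehat\nu\|\pi)\le\delta$. Each step makes one query at its starting point and one for each evaluation of $u$, so (8) gives the query bound. $\blacksquare$

## Appendix C. Proofs from Section 4

### C.1 Proof of Proposition 4.1

Let $Z_0=z\sim\pi$, and let a subscript $*$ denote the supremum norm on $[0,T]$. We have $\sigma\asymp1/n+\kappa/n^2$, so $\sigma\le1/2$. The exponent in $\Psi(z)$ is at most $128\,\ell^2L^2\,(T/\gamma)(y_*^2+w_*^2)$.

**Step 1: the Neumann remainder.** The operator $\mathcal K$ has norm at most $\sigma$ on continuous paths. Since $W=(1+\mathcal K)P+(-\mathcal K)^\ell W$, we get $W_*\le3P_*$, and then $y_*\le3\sigma^\ell P_*/T$. Using $\sigma/(\gamma T)\lesssim\kappa$ and Lemma A.1(c), for $z\in\mathcal E$,

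$$\frac T\gamma\,y_*^2\lesssim\kappa\,4^{-\ell}(\bar R+\eta). \tag{10}$$

**Step 2: the Taylor remainder.** Write $\mathcal T_s=\nabla^3V(X_s)$. Differentiating $s\mapsto\nabla V(X_s)+\nabla^2V(X_s)(X_t-X_s)$ shows that

$$w_t=\int_0^t\mathcal T_s[P_s,X_t-X_s]\,ds.$$

Since $|X_t-X_s-(t-s)P_s|\le T\Omega$,

$$w_*\le T\int_0^T\Big(|\mathcal T_s[P_s,P_s]|+\Omega\,\|\mathcal T_s[P_s]\|_{\rm op}\Big)\,ds.$$

By stationarity, $P_s$ is standard Gaussian and independent of $\mathcal T_s$, so Lemma A.2 applies conditionally on $X_s$. Lemma A.1 gives $\|\Omega\|_{L^{2j}}^2\lesssim\sigma(d+j)$. By Minkowski and Cauchy–Schwarz, for all real $j\ge2$,

$$\|w_*\|_{L^j}^2\lesssim\beta_{\mathsf H}^2T^4\big(d+j^2+\sigma(d+j)(j+\log d)\big)\lesssim\beta_{\mathsf H}^2T^4\big(d\log(2d)+\sigma dj+j^2\big).$$

For a large constant $C$, let $\iota\ge2$ be the least number with

$$w_*^2\le C\beta_{\mathsf H}^2T^4\big(d\log(2d)+\sigma d\,\iota+\iota^2\big).$$

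Markov's inequality gives $\mathbb P(\iota>j)\le e^{-j}$ for $j\ge2$. Hence $\mathbb E\,e^{\iota/4}\le3$.

**Step 3: removing the term $\iota^2$.** For $z\in\mathcal E$, smoothness alone gives $w_*^2\le\beta^2T^2P_*^2\lesssim\beta^2T^2(\bar R+\gamma T\eta)$. As in [CCRZ26], we combine the two bounds through

$$\min(a_1+a_2,\,b_1+b_2)\le\sqrt{a_1b_1}+a_2+b_2,$$

with $a_1=\beta_{\mathsf H}^2T^4\iota^2$ and $b_1=\beta^2T^2\bar R$. Substituting $\beta\asymp\kappa\gamma^2$, $\beta_{\mathsf H}\asymp\kappa_{\mathsf H}^{3/2}\gamma^3$ and $\gamma T\asymp1/n$ yields

$$\frac T\gamma\,w_*^2\lesssim\frac{\kappa_{\mathsf H}^3d\log(2d)}{n^5}+\Big(\frac{\kappa_{\mathsf H}^3d}{n^5}+\frac{\kappa\kappa_{\mathsf H}^3d}{n^6}+\frac{\kappa\kappa_{\mathsf H}^{3/2}\bar R^{1/2}}{n^3}\Big)\frac\iota n+\frac{\kappa^2}{n^4}\,\eta.$$

By the definition of $M$,

$$\kappa_{\mathsf H}^3d\le M^5,\qquad\kappa\kappa_{\mathsf H}^3d\le M^6,\qquad\kappa\kappa_{\mathsf H}^{3/2}\bar R^{1/2}\lesssim M^3\sqrt L,\qquad\kappa^2\le M^4.$$

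Also $\log(2d)\le\ell$ and $M\le n$. Therefore

$$\frac T\gamma\,w_*^2\lesssim\ell L\,(M/n)^3\,(1+\iota/n+\eta). \tag{11}$$

By (10), (11) and the lower bounds on $\ell$ and $n$, the exponent in $\Psi(z)$ is at most $\frac18(1+\iota/n+\eta)$ on $\mathcal E$. Cauchy–Schwarz and Lemma A.1(b) give $\Psi(z)\le2\,\mathbb E[e^{\iota/(4n)}\mid Z_0=z]$ there. By Jensen's inequality,

$$\mathbb E_\pi[\Psi^n\mathbf 1_{\mathcal E}]\le2^n\,\mathbb E\,e^{\iota/4}\le6^n.\qquad\blacksquare$$

### C.2 Proof of Theorem 4.2

All expectations below refer to the stationary diffusion. Put $k=4q$, $r=(2q)'$ and $a=r/k'>1$. Iterating Theorem 2.1(b) gives a time $t_0\asymp1/\gamma$ with $\|\mu\mathsf P_{t_0}\|_{a'}\le\|\mu\|_a$ for all $\mu$. Thus, for $f,h\ge0$,

$$\mathbb E[f(Z_0)h(Z_{t_0})]\le\|f\|_{L^a(\pi)}\|h\|_{L^a(\pi)}. \tag{12}$$

Take $L=C\log(M\Delta/\delta)$. Let $\ell$ and $n$ be the least integers allowed by Proposition 4.1 with $T=t_0/n$, and set $K=n\lceil\log_2(12\Delta/\delta)\rceil$. Since $\log(K/\delta)\lesssim\log(M\Delta/\delta)+\log L$, condition (7) holds when $C$ is large.

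**Step 1: the likelihood ratio at stationarity.** Let $\phi(z)=\int\rho(z,\cdot)^{2k}\,d\mathsf P_T(z,\cdot)\ge1$. By (9) and Proposition 4.1, $\|\phi\|_{L^n(\pi)}\le1+e^{-L/8}$.

The variable $\Lambda_j^{2k}/\prod_{i<j}\phi(Z_{iT})$ has mean one, by successive conditioning. So Cauchy–Schwarz and Hölder give, for $j\le n$,

$$\mathbb E\,\Lambda_j^k\le\Big(\mathbb E\prod_{i<n}\phi(Z_{iT})\Big)^{1/2}\le\|\phi\|_{L^n(\pi)}^{n/2}.$$

Hence $\log\|\Lambda_j\|_{L^k}\le ne^{-L/8}\le\epsilon_0:=\delta/48$.

**Step 2: contraction over $n$ steps.** Let $\mu=f\pi$ be any probability measure, and let $h\ge0$. By Hölder's inequality, followed by (12) for $f^{k'}$ and $h^{k'}$,

$$\int h\,d(\mu\overline{\mathsf P}^n)=\mathbb E[f(Z_0)\,\Lambda_n\,h(Z_{t_0})]\le e^{\epsilon_0}\,\|f\|_{L^r(\pi)}\|h\|_{L^r(\pi)}.$$

By duality, $\|\mu\overline{\mathsf P}^n\|_{2q}\le e^{\epsilon_0}\|\mu\|_r$. Now $r\le q$ and $r'=2q\ge4$, so $\log\|\mu\|_r\le\frac14\mathsf R_q(\mu\|\pi)$. Also $\mathsf R_q(\cdot\,\|\pi)\le2\log\|\cdot\|_{2q}$. It follows that

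$$\mathsf R_q(\mu\overline{\mathsf P}^n\|\pi)\le\tfrac12\,\mathsf R_q(\mu\|\pi)+2\epsilon_0.$$

Iterating gives $\mathsf R_q(\nu\overline{\mathsf P}^{in}\|\pi)\le2^{-i}\,\mathsf R_q(\nu\|\pi)+4\epsilon_0$ for all $i\ge0$. In particular, $\|\nu\overline{\mathsf P}^K\|_q\le e^{\delta/6}$.

**Step 3: intermediate times.** For $j\le n$, Jensen and Hölder give

$$\|\mu\overline{\mathsf P}^j\|_{3/2}\le\|f(Z_0)\Lambda_j\|_{L^{3/2}}\le\|\mu\|_2\,\|\Lambda_j\|_{L^6}.$$

Taking $\mu=\nu\overline{\mathsf P}^{in}$, we get $\log\|\nu\overline{\mathsf P}^{in+j}\|_{3/2}\le\mathsf R_q(\nu\|\pi)+5\epsilon_0\le\Delta$.

Both hypotheses of Lemma 2.3 hold, so $\mathsf R_q(\widehat\nu\|\pi)\le\delta$. Each step and each evaluation of $u$ costs $O(\ell)$ generalized queries, and (8) gives the query bound. $\blacksquare$
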